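# Quantitative minimal controllability of sparse structural descriptor systems with forbidden equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal controllability problem determines how few inputs make a descriptor system controllable, but not how large those inputs must be. We determine this trade-off for solvable, dimensionally consistent, sparse systems of $n$ equations whose parameters lie in $[-1,1]$ and each occur in boundedly many equations. The index is arbitrary. Let $r$ be the generic corank of the state matrix, and suppose that its forbidden rows are generically independent.

First, if $q$ exceeds a constant and $r+q\le n$, then $r+q$ Gaussian inputs exactly emulate the actuation of all allowed equations. The emulating differential operator has order $O(n/q)$ and norm $\exp(O(\tau n/q))$, except with probability $e^{-\tau n}$ over the parameters and the input matrix, for any $\tau\ge1$. Second, one input matrix serves all forbidden sets and link failures that preserve these assumptions. Third, the order and the exponent are optimal in the worst case, up to constant factors. For state-space systems of bounded norm, we deduce two-sided bounds on the control energy with forbidden nodes.

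## I. Introduction

A large network can usually be actuated through only a few channels. There are two established ways to decide how many it needs.

- Structural methods use only the nonzero pattern [1]. They obtain the minimum number of inputs from a maximum matching [2].
- Quantitative methods use parameter values and measure the effort of control. They show that few inputs can require exponentially large energy [3]–[5].

This paper connects the two for the descriptor system
$$F\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
Here $F$ may be singular, and some equations are *forbidden*, meaning that the corresponding rows of $B$ must vanish.

Terasaki and Sato [6], extending [7], solved the minimal controllability problem in which an input may act on several equations (MCP0). They characterized feasibility, and their results give the optimum $\max\{r,1\}$, where $r$ is the generic corank of $A$. Thus, in a feasible problem, forbidden equations do not change the number of inputs. This is a statement about ranks. It leaves open whether $r$ inputs, or somewhat more, can do the work of all allowed actuators with signals of comparable size.

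The closest results on this question assume $F=I_n$ and have no forbidden equations.

- Yan et al. [4] predicted, and tested numerically, energy $\exp(\Theta(n/m))$ for stable undirected networks with $m$ driver nodes. Rigorous lower bounds appear in [3], [5].
- Han, Cheng and Zhang [8] proved that $\max\{r,\lceil n/k\rceil\}$ inputs are necessary and sufficient for a structural controllability index of at most $k$. This does not bound the input size.
- Following [9], [10], Chen et al. [11] bounded the least singular value of a square Gaussian block Krylov matrix. They require a symmetric matrix with distinct eigenvalues. Their bound is at best $n^{-\Theta(n/m)}$, so it deteriorates with $n$ even when $m/n$ is fixed.

Our contributions hold under assumptions A1–A4 of Section III: solvability, sparsity, dimensional consistency, and independence of the forbidden rows. The upper bounds also require $m=r+q\le n$, with $q$ larger than a constant.

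- We show that $m$ Gaussian inputs emulate all allowed actuators with order $O(n/q)$ and gain $\exp(O(\tau n/q))$, except with probability $e^{-\tau n}$ (Theorem 1). No stability, symmetry, spectral gap or bound on the index is assumed. For fixed $\tau$ and $q/n$, both bounds are independent of $n$ and of the forbidden set.
- We show that a single input matrix, drawn without knowledge of the system, works simultaneously for all forbidden sets and link failures that preserve the assumptions (Corollary 1).
- We prove matching worst-case lower bounds, even for a designer who knows the parameters (Theorem 2).
- For $F=I_n$ and bounded $\|A\|$, we bound the optimal control energy from both sides (Theorem 3). When $m\ge2r$, its logarithm is determined up to constants by two separate terms, one due to the forbidden nodes and one due to the number of inputs.

Section II collects the analytic tools, and Section III formulates the problem. Section IV contains the algorithm and its analysis. Section V concludes.

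## II. Basic concepts and tools

For a polynomial matrix $R(s)=\sum_jR_js^j$, we write $\|R\|$ and $\|R\|_{\rm F}$ for the spectral and Frobenius norms of the vertically stacked coefficients. The pseudoinverse of a matrix $R$ is $R^+$. A *Gaussian* matrix has independent centered normal entries of variance $1/n$, circularly symmetric in the complex case. Unless stated otherwise, $C$ is a positive constant that depends only on the sparsity parameter $d$ of Section III and may change between occurrences.

We use the following one-variable case of Skoda's division theorem [14, Théorème 1]. Its constant does not depend on the number of functions.

**Proposition 1.** Let $g_1,\dots,g_j$ be entire functions on $\mathbb C$, where $j\ge2$. Put $|g|^2=\sum_i|g_i|^2$, and let $\psi$ be subharmonic. If $\int|g|^{-6}e^{-\psi}<\infty$, there are entire functions $h_i$ such that
$$\sum_i g_ih_i=1,\qquad \int|h|^2|g|^{-4}e^{-\psi}\le2\int|g|^{-6}e^{-\psi}.$$
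The integrals are with respect to area.

The next estimates follow from [15, Propositions 10.1, 10.3 and 10.4].

**Proposition 2.** Let $Z$ be real Gaussian and $u\ge1$.

1. If $Z$ has at most $n$ rows and at most $n$ columns, then $\mathbb P(\|Z\|>2+u)\le e^{-nu^2/2}$.
2. If $Z$ has $2j$ columns and at most $j$ rows, where $j\ge4$, then $\mathbb P(\|Z^+\|>4u\sqrt{n/j})\le u^{-j}$.

We also need a negative-moment form of Mahler's classical coefficient inequality.

**Lemma 1.** Let $x_1,\dots,x_j$ be independent, each uniform on $[-1,1]$ or on the unit circle. Let $f$ be a complex polynomial of degree at most $D\ge1$ in each variable, and let $a\ne0$ be one of its coefficients. Then
$$\mathbb E|f(x)|^{-1/(2D)}\le c_0^{\,j}|a|^{-1/(2D)},$$
where $c_0\ge1$ is an absolute constant.

*Proof.* For either distribution, $\mathbb E\big((1+|z|)/|x_1-z|\big)^{1/2}$ is bounded uniformly in $z\in\mathbb C$. Let $c_0\ge1$ be a bound. If $j=1$, write $f=c\prod_i(x_1-z_i)$. Then $|a|\le|c|\prod_i(1+|z_i|)$, and Hölder's inequality proves the claim.

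For $j>1$, condition on $x_j$ and apply the induction hypothesis to the coefficient, now a polynomial in $x_j$, that contains $a$. Then apply the case $j=1$ to that coefficient. $\square$

For a square matrix $R$, define $\langle R\rangle=\prod_i\max\{1,\sigma_i(R)\}$. This is the largest norm of an exterior power of $R$, so it is submultiplicative. Moreover, $\langle R\rangle\le\exp(\|R\|_{\rm F}^2/2)$.

**Lemma 2.** If $G$ is a $j\times j$ complex Gaussian matrix with $j\le n$, then $\mathbb E\langle G^{-1}\rangle^{1/2}\le e^{2n}$.

*Proof.* We have $\langle G^{-1}\rangle=\langle G\rangle/|\det G|$ and $\mathbb E\langle G\rangle\le(1-\frac1{2n})^{-j^2}\le e^n$. By Gram–Schmidt orthogonalization, $n^j|\det G|^2$ is a product of independent gamma variables $\xi_i$ of shapes $i=1,\dots,j$. Since $\mathbb E\xi_i^{-1/2}\le\sqrt{\pi/i}$,
$$\mathbb E|\det G|^{-1}\le\big((\pi n)^j/j!\big)^{1/2}\le e^{\pi n/2}.$$
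The Cauchy–Schwarz inequality completes the proof. $\square$

## III. Problem Settings

Let the entries of $F$ and $A$ be affine functions, with integer coefficients, of a parameter vector $\theta\in[-1,1]^h$. Let $\mathcal F$ be a proper subset of the equations, the forbidden set. We fix an integer $d\ge1$ and assume the following.

- **A1 (solvability).** For generic $\theta$, $\det(sF-A)\not\equiv0$.
- **A2 (sparsity).** We have $h\le dn$. The absolute values of all integer coefficients in $F$ and $A$, including constant terms, sum to at most $dn$. Each parameter occurs in at most $d$ equations.
- **A3 (dimensional consistency).** There are integers $\alpha_i,\beta_j,\gamma_l$ such that, for every $c>0$, the substitution $\theta_l\mapsto c^{\gamma_l}\theta_l$ multiplies $A_{ij}$ by $c^{\alpha_i-\beta_j}$ and $F_{ij}$ by $c^{\alpha_i-\beta_j-1}$.
- **A4.** For generic $\theta$, the rows of $A$ indexed by $\mathcal F$ are linearly independent.

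Assumption A2 bounds only the average degree of the network. Assumption A3 says that the model keeps its form when the unit of time changes, an idea used by Murota [16]. Assumption A4 is necessary for controllability with forbidden set $\mathcal F$. We write $n-r$ for the generic rank of $A$.

For instance, suppose that all nonzero entries are independent parameters, as in [6]. Then A2 says that there are at most $dn$ of them, and A3 is automatic. Assumption A4 is condition b) of [6, Theorem 1], and $n-r$ is the maximum matching size of $A$.

Assumption A3 also allows fixed and dependent entries. It holds when $F=I_n$ and $A$ is linear in $\theta$, which includes symmetric and Laplacian weights. It also holds for mechanical models with exact kinematic equations $\dot x=v$ and parametrized masses, dampers and springs.

Let $p=n-|\mathcal F|$, and let $S\in\mathbb R^{n\times p}$ consist of the unit vectors of the allowed equations. We call $B$ *feasible* if its forbidden rows vanish and $\|B\|\le1$. Every feasible matrix satisfies $BB^\top\preceq SS^\top$, so $S$ is the strongest available actuation.

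We say that $B$ *emulates $S$ with order $D$ and gain $\Gamma$* if there are real polynomial matrices $X,U$ of degree at most $D$ such that
$$S=(sF-A)X(s)+BU(s),\qquad \left\|\begin{bmatrix}X\\U\end{bmatrix}\right\|\le\Gamma. \tag{2}$$
Removing inputs through such an identity is known as algebraic solvability, or the fictitious control method [12], [13].

To interpret (2), let $(x,v)$ be any smooth solution of $F\dot x=Ax+Sv$. Then
$$\tilde x=x-X(\tfrac d{dt})v,\qquad u=U(\tfrac d{dt})v$$
solve (1), and
$$\|(\tilde x(t)-x(t),\,u(t))\|\le\Gamma\sum_{j=0}^D\|v^{(j)}(t)\|.$$
If $v$ is supported in an interval, so is $u$, and $\tilde x=x$ outside that interval. The same maneuver is therefore completed exactly and in the same time. In discrete time, the derivatives become a preview of $D$ steps.

The problem we study is
$$\text{minimize } m\quad\text{subject to: a feasible }B\in\mathbb R^{n\times m}\text{ emulates }S\text{ with order }D\text{ and gain }\Gamma. \tag{3}$$
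As in [6], controllability means that $[\lambda F-A,\ B]$ has rank $n$ for all $\lambda\in\mathbb C$. Equivalently, this pencil has a polynomial right inverse. Hence, if the system is controllable with $S$, then (2) holds for some $D$ and $\Gamma$ exactly when it is controllable with $B$. Problem (3) thus adds bounds on order and gain to MCP0.

For instance, let $F=S=I_2$, $A=\operatorname{diag}(\theta_1,\theta_2)$ and $B=(1,1)^\top/\sqrt2$. Then (2) holds with
$$X=\frac1{\theta_1-\theta_2}\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\qquad U=\frac{\sqrt2}{\theta_1-\theta_2}\begin{bmatrix}s-\theta_2&\theta_1-s\end{bmatrix}.$$
The gain diverges near $\theta_1=\theta_2$. A quantitative result must therefore exclude a parameter set of positive volume. We will make this volume exponentially small.

## IV. Analysis and Algorithm

**Algorithm 1.** Input design for Problem (3).

1. Draw a real Gaussian matrix $Z\in\mathbb R^{n\times m}$.
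2. Output $B=SS^\top Z/\|Z\|$. That is, normalize $Z$ and erase its forbidden rows.
3. Once $\theta$ is known, solve the linear equations (2) for the coefficients of $X,U$ of degree at most $D$, using the pseudoinverse.

The matrix $B$ is feasible and does not depend on $F$ or $A$. Step 3 attains the smallest gain for the given $B$ and $D$.

**Theorem 1.** Assume A1–A4. Let $m=r+q\le n$ with $q\ge1296d$, and let $\tau\ge1$. Draw $\theta$ uniformly from $[-1,1]^h$, independently of $Z$. With probability at least $1-e^{-\tau n}$, the output $B$ of Algorithm 1 emulates $S$ with
$$D\le C\frac nq,\qquad \Gamma\le\exp\!\Big(C\tau\frac nq\Big). \tag{4}$$

By increasing $\tau$, the theorem covers any parameter distribution whose density relative to the uniform one is at most $e^{O(n)}$. Independent uniform tolerances of fixed width around nominal values are an example.

The proof starts from an algebraic observation. When the input matrix is generic, multiplying $S$ by an input component of a polynomial null vector of the pencil gives something that can be emulated. If these components generate the constant $1$, then $S$ itself can be emulated. Subsections A–C make these statements quantitative.

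Put
$$\ell=\lfloor q/18\rfloor,\qquad k=\lceil n/\ell\rceil,\qquad N=2k-1,\qquad M=78dk.$$
Then $\ell\ge72d$, $n\le k\ell\le2n$ and $k\le Cn/q$. Until Subsection D, assume $p\ge8\ell$.

We divide the columns of $S^\top Z$ as follows.

- The first $r$ columns form $G^{(1)}$. Note that $r\le p$ by A4.
- The next $16\ell$ columns are paired as $(z+\mathrm iz')/\sqrt2$, giving complex Gaussian columns $w_1,\dots,w_{8\ell}$.
- The next $2\ell$ columns form $Z'$.

For $\mathcal B\subseteq\{1,\dots,8\ell\}$, let $G^{(2)}=(w_b)_{b\in\mathcal B}$ and $G=[G^{(1)},G^{(2)}]$. Define
$$P(s)=[sF-A,\ SG],\qquad K_j=\{y(s):\ \deg y\le j,\ P(s)y(s)=0\},$$
where $y$ has complex coefficients. We write $y_b$ for the component of $y$ that multiplies $Sw_b$.

### A. Absence of approximate common zeros

Fix $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|=2\ell$. For an orthonormal basis $(y^i)$ of $K_N$, define $g\ge0$ by
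$$g(\lambda)^2=\frac1\ell\sum_{b\in\mathcal B'}\sum_i|y^i_b(\lambda)|^2.$$
The inner sum is the squared norm of the functional $y\mapsto y_b(\lambda)$ on $K_N$. In particular,
$$g(\lambda)^2\le2(1+|\lambda|^2)^N. \tag{5}$$
The next lemma bounds $g$ from below. Its use of integrality to exclude many small singular values is in the spirit of Lück [17].

**Lemma 3.** For every $\lambda\in\mathbb C$,
$$\mathbb E_{\theta,G}\,g(\lambda)^{-\ell/(12d)}\le e^{Cn}(1+|\lambda|^2)^n.$$

*Proof.* Call $(\theta,G)$ *typical* if each of $\dim K_0,\dots,\dim K_N$ takes its minimum value. Our random pair is almost surely typical.

*Step 1: A sparse typical point.* Fix a generic $\theta_*$. It belongs to a typical pair, satisfies A1 and A4, and gives $\operatorname{rank}A=n-r$. Choose $\lambda_0$ with $\lambda_0F-A$ invertible, and put $\hat A=-F(\lambda_0F-A)^{-1}$. Expand $y$ in powers of $s-\lambda_0$ and solve $Py=0$ successively for its state coefficients. This identifies $K_j$ with the kernel of
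$$[\hat ASG,\ \hat A^2SG,\ \dots,\ \hat A^{j+1}SG].$$

For $j=N$ and generic $G$, choose a column basis of this matrix greedily from the left, and take a nonzero maximal minor of these columns. The minor has degree at most $n$ in $G$, and $(\theta_*,G)$ is typical whenever it is nonzero. By A4, some $n\times n$ minor of $[A,SG^{(1)}]$ is also a nonzero polynomial in $G$, of degree at most $r$.

Any monomial in the product of these two minors involves at most $2n$ entries of $G$. Hence there is a typical point $(\theta_*,G_*)$ at which $G_*$ has at most $2n$ nonzero entries and $[A,SG_*^{(1)}]$ has rank $n$.

*Step 2: Choice of minors.* At $(\theta_*,G_*)$, consider the nested subspaces
$$\Lambda_j=\{y(0):y\in K_j\}\subseteq\ker P(0).$$
We have $\dim K_j=\sum_{i\le j}\dim\Lambda_i$ and $\dim\ker P(0)=r+|\mathcal B|$. Counting equations gives $\dim K_j\ge(r+|\mathcal B|)(j+1)-n$. Thus $\Lambda_j$ has codimension at most $n/(j+1)$ in $\ker P(0)$, which is at most $\ell$ for $j\ge k$.

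The space $\ker P(0)$ projects onto the $\mathcal B$-coordinates, because $[A,SG_*^{(1)}]$ has rank $n$. We can therefore choose a coordinate set $J_j$ onto which $\Lambda_j$ projects bijectively, and which omits at most $\ell$ of the $\mathcal B$-coordinates when $j\ge k$.

Let $\mathcal T(\lambda,\theta,G)$ represent multiplication by $P$ on polynomials of degree at most $N$, in the basis $(s-\lambda)^i$. It has $2k$ block columns and $2k+1$ block rows, with $P(\lambda)$ on the diagonal and $[F,0]$ below it. Let $J$ consist of the columns $J_{N-i}$ in block $i$, for $0\le i\le N$.

At $(0,\theta_*,G_*)$, a kernel vector that vanishes on $J$ is zero, as successive division by $s$ shows. Also $|J|=\dim K_N$. Hence the columns outside $J$ form a column basis. Choose a row set $\mathcal R$ on which their determinant is nonzero at this point.

Let $\mathcal J$ contain all sets obtained from $J$ by permuting, separately in each block, the $G^{(1)}$-coordinates among themselves and the $G^{(2)}$-coordinates among themselves. Then $|\mathcal J|\le2^{2kn}$. For $J'\in\mathcal J$, let $\Delta_{J'}$ be the minor of $\mathcal T$ with rows $\mathcal R$ and columns outside $J'$. Put
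$$V=\max_{J'\in\mathcal J}|\Delta_{J'}|.$$

*Step 3: An upper bound on $V$.* Fix $\lambda$ and a typical pair $(\theta,G)$. Let the columns of $Q$ be an orthonormal basis of $\ker\mathcal T$ adapted to the flag
$$K_N\supseteq(s-\lambda)K_{N-1}\supseteq\dots\supseteq(s-\lambda)^NK_0.$$
The submatrix $Q_{J'}$ with rows $J'$ is block triangular. Its diagonal blocks are square by typicality, and their rows have norm at most $1$.

After division by $(s-\lambda)^i$, the columns belonging to diagonal block $i$ remain orthonormal and lie in $K_N$. The entries of that block are their values at $\lambda$. Passing from the basis $(s-\lambda)^j$ to the basis $s^j$ increases norms by a factor of at most $\kappa=(2+2|\lambda|)^{2k}$. Consequently, the squared norms of the $\mathcal B'$-rows in each diagonal block sum to at most $\ell\kappa^2g(\lambda)^2$.

Each of the first $k$ diagonal blocks has at least $\ell$ such rows. Hadamard's inequality and the arithmetic–geometric mean inequality give
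$$|\det Q_{J'}|\le(\kappa g(\lambda))^{k\ell}.$$
Complementary minors of a unitary matrix have equal modulus, so
$$|\Delta_{J'}|=|\det Q_{J'}|\,\det(\mathcal T_{\mathcal R}\mathcal T_{\mathcal R}^*)^{1/2}.$$
Both sides vanish if the rows $\mathcal R$ are dependent.

Let $c_i$ be the sum of the absolute integer coefficients in equation $i$, and let $(SG)_i$ be row $i$ of $SG$. That equation contributes $2k+1$ rows to $\mathcal T$, each of norm at most $(1+|\lambda|)(1+c_i)(1+\|(SG)_i\|)$. Let $\Omega\ge1$ be the product of these $n$ bounds. By Hadamard's inequality, A2 and $\mathbb E\|(SG)_i\|^2\le1$,
$$V\le\Omega^{2k+1}(\kappa g(\lambda))^{k\ell},\qquad \mathbb E\,\Omega^2\le e^{Cn}(1+|\lambda|)^{2n}. \tag{6}$$

*Step 4: A lower bound on $V$.* Put $\sigma=1/(6dk)$. We claim that
$$\mathbb E\,V^{-\sigma}\le e^{Cn}. \tag{7}$$
We first prove this with $G^{(1)}$ replaced by a complex Gaussian matrix.

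The polynomial $\Delta_J\in\mathbb Z[\lambda,\theta,G]$ is nonzero at $(0,\theta_*,G_*)$. It therefore contains a monomial $\theta^\mu G^\nu$ that is free of $\lambda$ and involves at most $2n$ entries of $G$.

Rescale $\theta$ as in A3, multiply $\lambda$ by $c$, and multiply the row of $G$ belonging to equation $i$ by $c^{\alpha_i}$. This only rescales the rows and columns of $\mathcal T$ by powers of $c$. Thus $\Delta_J$ is weighted homogeneous, and each monomial in $(\theta,G)$ occurs with only one power of $\lambda$. The coefficient of $\theta^\mu G^\nu$ is therefore the same nonzero integer for every $\lambda$.

For our fixed $\lambda$, let $a(G)$ be the coefficient of $\theta^\mu$ in $\Delta_J$. Set the entries of $G$ outside the support of $\nu$ to zero, and average $a(G)\overline{G^\nu}$ over unimodular values of the others. This yields a deterministic matrix $G_0$ with
$$|a(G_0)|\ge1,\qquad\|G_0\|_{\rm F}^2\le2n.$$

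If $R$ is block diagonal, with blocks of sizes $r$ and $|\mathcal B|$, then
$$V(GR)\le2^{kn}\langle R\rangle^{2k}V(G). \tag{8}$$
Indeed, by the Cauchy–Binet formula, the vector $(\Delta_{J'})_{J'\in\mathcal J}$ is multiplied by a tensor product containing $2k$ exterior powers of each block of $R$.

Treat each of the two column blocks of $G$ as follows, suppressing its index. Write $G_0=HR_0$ with $[H,H']$ unitary and $R_0$ square, which is possible because the block has at most $p$ columns. Write $G=HG_1+H'G_2$, where $G_1,G_2$ are independent Gaussian matrices. For $R=G_1^{-1}R_0$,
$$GR=G_0+H'G_2R.$$
Without changing the distribution, replace $G_2$ by $\operatorname{diag}(\zeta)G_2$, with independent uniform phases $\zeta$.

Condition on $G_1$ and $G_2$ for both blocks. Then $\Delta_J(GR)$ is a polynomial in at most $(d+2)n$ variables $(\theta,\zeta)$. Each parameter occurs in at most $d(2k+1)$ rows of $\mathcal T$, and each phase multiplies a matrix of rank at most $2k$. Hence the degree in each variable is at most $3dk$. The coefficient of $\theta^\mu\zeta^0$ is $a(G_0)$, so Lemma 1 gives
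$$\mathbb E_{\theta,\zeta}V(GR)^{-\sigma}\le e^{Cn}.$$
The two matrices $R_0$ together contribute a factor of at most $e^n$ to $\langle R\rangle$. Since $2k\sigma\le1/2$, inequality (8) and Lemma 2 prove (7) in the complex case.

*Step 5: Real columns.* Let $\tilde G$ be the fully complex matrix, with first columns $\tilde g_1,\dots,\tilde g_r$. For independent uniform phases $\omega_b$, the columns
$$(\omega_b\tilde g_b+\omega_b^{-1}\overline{\tilde g_b})/\sqrt2$$
have the distribution of $G^{(1)}$. Use them to form $G$.

Condition on $(\theta,\tilde G)$, and choose $J'$ attaining $V(\tilde G)$. The minor $\Delta_{J'}$ is homogeneous of some degree $n_b\le2k$ in column $b$. Therefore $\Delta_{J'}(G)\prod_b\omega_b^{n_b}$ is a polynomial in the $\omega_b^2$, of degree at most $2k$ in each. One of its coefficients is $2^{-\sum_b n_b/2}\Delta_{J'}(\tilde G)$. Lemma 1 gives $\mathbb E_\omega V(G)^{-\sigma}\le e^{Cn}V(\tilde G)^{-\sigma}$, which proves (7).

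Finally, raising the first inequality of (6) to the power $\sigma/2$ gives
$$g(\lambda)^{-\ell/(12d)}\le(2+2|\lambda|)^n\,\Omega\,V^{-\sigma/2}.$$
Apply the Cauchy–Schwarz inequality with (6) and (7). $\square$

### B. A bounded Bézout identity

Let $\varpi$ be the probability measure on $\mathbb C$ with density $\pi^{-1}(1+|\lambda|^2)^{-2}$. Define
$$\Psi=\int g(\lambda)^{-\ell/(12d)}(1+|\lambda|^2)^{-n}\,d\varpi.$$
Lemma 3 gives $\mathbb E\Psi\le e^{Cn}$.

**Lemma 4.** If $\Psi<\infty$, there are vectors $z^b\in K_M$, $b\in\mathcal B'$, such that
$$\sum_{b\in\mathcal B'}z^b_b(s)=1,\qquad\sum_{b\in\mathcal B'}\|z^b\|^2\le\ell^{-1}e^{Ck}\Psi^{72d/\ell}.$$

*Proof.* Put $\varepsilon=72d/\ell\le1$. Since $n\varepsilon\le72dk$, Jensen's inequality gives
$$\int g^{-6}(1+|\lambda|^2)^{-72dk}\,d\varpi\le\Psi^\varepsilon.$$
Apply Proposition 1 to the functions $\ell^{-1/2}y_b^i$, with $\psi=(72dk+2)\log(1+|\lambda|^2)$. With $L=76dk$, inequality (5) shows that the resulting entire functions satisfy
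$$\ell^{-1/2}\sum_{b,i}h_{bi}y_b^i=1,\qquad\int\sum_{b,i}|h_{bi}|^2(1+|\lambda|^2)^{-L}\,d\varpi\le8\Psi^\varepsilon.$$

Monomials are orthogonal on every circle centered at $0$. The integral $\int|\lambda|^{2j}(1+|\lambda|^2)^{-L}d\varpi$ is infinite for $j>L$. For $j\le L$, it equals $\big((L+1)\binom Lj\big)^{-1}\ge4^{-L}$. Hence the $h_{bi}$ are polynomials of degree at most $L$, and $\sum_{b,i}\|h_{bi}\|^2\le8\cdot4^L\Psi^\varepsilon$.

Set $z^b=\ell^{-1/2}\sum_ih_{bi}y^i$, which has degree at most $N+L\le M$. For each $j$, the vectors $s^jy^i$ are orthonormal. Thus $\|z^b\|^2\le\ell^{-1}(L+1)\sum_i\|h_{bi}\|^2$, and the result follows. $\square$

### C. From null vectors to emulated inputs

From now on, $\mathcal T$ represents multiplication by $P$ on polynomials of degree at most $M$, in the basis $s^j$. Let $\Pi$ be the orthogonal projector onto its kernel $K_M$. For $1\le a\le p$ and $b\in\mathcal B$, the derivative of $\mathcal T$ with respect to entry $a$ of $w_b$ is the map
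$$E_{ab}:\ y\mapsto Se_a\,y_b(s).$$

At a point of maximal rank, the derivatives of a matrix map its kernel into its image, a principle that goes back to Flanders [18]. We quantify it by differentiating a regularized log-determinant, a device also used by Śniady [19].

Call $b$ *good in* $\mathcal B$ if $\operatorname{im}(E_{ab}\Pi)\subseteq\operatorname{im}\mathcal T$ for all $a$, and
$$\sum_a\|\mathcal T^+E_{ab}\Pi\|_{\rm F}^2\le2e^{\tau k}n(M+1). \tag{9}$$
Otherwise, call it *bad in* $\mathcal B$.

**Lemma 5.** For every $\theta$, with probability at least $1-e^{-\tau n}$, some set $\mathcal B$ has at least $2\ell$ good elements.

*Proof.* Fix $\mathcal B$ and $b\in\mathcal B$, and condition on all columns except $w_b=(w_{ab})_a$. For $\eta>0$, put
$$W=\eta I+\mathcal T\mathcal T^*,\qquad f_a=\operatorname{tr}(W^{-1}E_{ab}\mathcal T^*).$$
The functions $f_a$ and their first derivatives are bounded. Since $I-\mathcal T^*W^{-1}\mathcal T\succeq\Pi$,
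$$\frac{\partial f_a}{\partial\overline{w_{ab}}}=\operatorname{tr}\!\big(W^{-1}E_{ab}(I-\mathcal T^*W^{-1}\mathcal T)E_{ab}^*\big)\ge\operatorname{tr}(W^{-1}E_{ab}\Pi E_{ab}^*).$$
By Gaussian integration by parts, the left side has expectation $n\,\mathbb E(w_{ab}f_a)$.

Let $\Pi_b$ project onto the $M+1$ coefficients of $y_b$. Then $\sum_aw_{ab}E_{ab}=\mathcal T\Pi_b$, so
$$\sum_aw_{ab}f_a=\operatorname{tr}(\Pi_b\mathcal T^*W^{-1}\mathcal T)\le M+1.$$
Consequently,
$$\mathbb E\sum_a\operatorname{tr}(W^{-1}E_{ab}\Pi E_{ab}^*)\le n(M+1).$$
As $\eta\downarrow0$, the sum increases to the left side of (9) if the image inclusions hold, and to infinity otherwise. By monotone convergence and Markov's inequality, $b$ is bad in $\mathcal B$ with conditional probability at most $e^{-\tau k}/2$.

Now take an independent uniform ordering $b_1,\dots,b_{8\ell}$ of the indices. Let $\mathcal C$ be the event that $b_j$ is bad in $\{b_1,\dots,b_j\}$ for every $j>4\ell$. Exposing the columns in this order gives
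$$\mathbb P(\mathcal C)\le(e^{-\tau k}/2)^{4\ell}.$$

Let $\mathcal A$ be the event that no set has $2\ell$ good elements. On $\mathcal A$, at least half of the elements of every set larger than $4\ell$ are bad. Fixing the columns and revealing the ordering from its end gives $\mathbb P(\mathcal C)\ge2^{-4\ell}\mathbb P(\mathcal A)$. Thus $\mathbb P(\mathcal A)\le e^{-4\tau k\ell}\le e^{-\tau n}$. $\square$

### D. Performance of Algorithm 1

*Proof of Theorem 1.* By Proposition 2, $\|Z\|\le2+\sqrt{2\tau}$ except with probability $e^{-\tau n}$. It therefore suffices to prove (4) for the unnormalized matrix $SS^\top Z$.

If $p<8\ell$, apply Proposition 2 to $16\ell$ columns of $S^\top Z$, with $u=e^{\tau k}$. Except with probability $e^{-\tau n}$, they have a right inverse of norm at most $e^{C\tau k}$. This gives (2) with $X=0$ and constant $U$.

Suppose $p\ge8\ell$. There are at most $3^n$ pairs $(\mathcal B',\mathcal B)$. By Markov's inequality, they all satisfy $\Psi\le e^{(C+\tau)n}$, except with probability $e^{-\tau n}$. By Lemma 5, outside another event of that probability, we may choose a pair for which every element of $\mathcal B'$ is good in $\mathcal B$.

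Lemma 4 now gives
$$Se_a=\sum_{b\in\mathcal B'}E_{ab}\Pi z^b\quad(1\le a\le p),\qquad\sum_b\|z^b\|^2\le\ell^{-1}e^{C\tau k}.$$
Hence the columns of $S$, regarded as constant polynomials, lie in $\operatorname{im}\mathcal T$. By the Cauchy–Schwarz inequality and (9),
$$\|\mathcal T^+S\|_{\rm F}^2\le\Big(\sum_b\|z^b\|^2\Big)\sum_{b\in\mathcal B'}\sum_a\|\mathcal T^+E_{ab}\Pi\|_{\rm F}^2\le n\,e^{C\tau k}.$$

Let $Z''$ consist of the first $r+16\ell$ columns of $S^\top Z$. Taking real parts of coefficients gives a real polynomial matrix $R$, of degree at most $M$ and independent of $Z'$, with
$$S=[sF-A,\ SZ'']R(s),\qquad\|R\|_{\rm F}^2\le n\,e^{C\tau k}.$$

It remains to remove the factor $n$. Let $Y\in\mathbb R^{p\times\ell}$ contain the leading $\ell$ right singular vectors of the stacked coefficients of $R$. Then
$$\|R(I-YY^\top)\|^2\le\|R\|_{\rm F}^2/\ell\le e^{C\tau k}.$$
Given $Y$, the matrix $Y^\top Z'$ is an $\ell\times2\ell$ Gaussian matrix. By Proposition 2, $U'=(Y^\top Z')^+Y^\top$ has norm at most $e^{C\tau k}$, except with probability $e^{-\tau n}$. Since $Y^\top(I-Z'U')=0$,
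$$S=SZ'U'+[sF-A,\ SZ'']\,R(s)(I-YY^\top)(I-Z'U').$$
This is (2), with order $M\le Cn/q$ and gain $e^{C\tau k}$. The total failure probability is at most $4e^{-\tau n}$. Replacing $\tau$ by $3\tau$ completes the proof. $\square$

The exponentially small failure probability lets one design cover exponentially many situations. A *scenario* consists of a forbidden set and a set of failed parameters, which are replaced by zero. Call it *admissible for $m$* if the resulting system satisfies A1 and A4, and its generic corank $r$ satisfies $q:=m-r\ge1296d$.

**Corollary 1.** Assume A2 and A3, and let $m\le n$ and $\tau\ge1$. With probability at least $1-e^{-\tau n}$, the matrix $Z$ has the following property. For all $\theta$ outside a set of relative volume at most $e^{-\tau n}$, the emulation bounds (4) hold simultaneously in every scenario admissible for $m$.

*Proof.* Failures preserve A2 and A3, and there are at most $2^{(d+1)n}$ scenarios. Apply Theorem 1 to each admissible one, with $2\tau+d+1$ in place of $\tau$. The joint failure probability over $(\theta,Z)$ is at most $e^{-2\tau n}$. Fubini's theorem and Markov's inequality give the assertion. $\square$

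### E. Optimality

When $F=I_n$, replacing each term $s^jR_j$ in (2) by $A^jR_j$ gives
$$S=\sum_{j=0}^DA^jBU_j. \tag{10}$$

**Theorem 2.** The following hold even if $B$ may depend on $\theta$.

1. Under A4, for almost every $\theta$, no matrix with fewer than $r$ columns emulates $S$.
2. If $F=I_n$ and $\mathcal F=\emptyset$, emulation with $m$ inputs requires $D\ge n/m-1$.
3. Let $0\le r\le n/2$ and $1\le q\le n/4$. There is a system of generic corank $r$, satisfying A1–A4 with $d=3$, with the following property. For every $\tau\ge1$, on a parameter set of relative volume at least $e^{-\tau n/2}$, emulation of any order with $r+q$ inputs requires
$$\Gamma\ge\exp\!\Big(\frac{\tau n}{16q}\Big).$$

*Proof.* Setting $s=0$ in (2) gives $\operatorname{rank}[A,B]\ge\operatorname{rank}[A,S]=n$, which proves 1. Statement 2 follows by taking ranks in (10).

For 3, take $F=S=I_n$. Let $A$ be the direct sum of an $r\times r$ zero matrix and $q+1$ upper bidiagonal blocks, each of size at least
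$$b=\lfloor(n-r)/(q+1)\rfloor\ge n/(8q).$$
The blocks have distinct parameters on the diagonal and ones above it. Assumption A3 holds with $\alpha_i=i+1$, $\beta_j=j$ and $\gamma_l=1$. The other assumptions are immediate.

Suppose that all $|\theta_l|\le e^{-\tau/2}$, which defines a set of the stated volume. Within a block, take $x_1=1$ and $x_{i+1}=-\theta_ix_i$. Then $\|x\|\ge1$ and $\|Ax\|\le e^{-\tau b/2}$. Thus $A$ has at least $r+q+1$ singular values not exceeding $e^{-\tau b/2}$.

For any $B$ with $r+q$ columns, there is consequently a unit vector $y$ with $y^\top B=0$ and $\|y^\top A\|\le e^{-\tau b/2}$. Equation (2) gives $y^\top=-y^\top AX(0)$, so $\Gamma\ge e^{\tau b/2}$. $\square$

The exponent $\tau n/q$ in (4) is therefore optimal in the worst case, up to a constant factor. The order $n/q$ is optimal in the same sense when $r\le q$.

### F. Control energy with forbidden nodes

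Let $F=I_n$. The worst-case energy needed to reach a unit vector from the origin in time $T$ is
$$\mathcal E_T(B)=\lambda_{\min}\Big(\int_0^Te^{At}BB^\top e^{A^\top t}dt\Big)^{-1}.$$
Let $\mathcal E_T^*(m)$ be its infimum over feasible matrices with $m$ columns.

**Theorem 3.** Assume the hypotheses of Theorem 1 and $F=I_n$. Outside a parameter set of relative volume at most $e^{-\tau n}$, the following hold whenever $\|A\|\le a$ and $(A,S)$ is controllable.

1. For $0<T<\infty$, with $C=C(d,a,T)$,
$$\max\Big\{\mathcal E_T(S),\ C^{-1}\Big(\frac nm\Big)^{n/m}\Big\}\le\mathcal E_T^*(m)\le\mathcal E_T(S)^2\Big(\frac{e^\tau n}q\Big)^{Cn/q}.$$
2. If $A+A^\top\preceq-\delta I$ with $\delta>0$, then, with $C=C(d,a,\delta)$,
$$\max\big\{\mathcal E_\infty(S),\ C^{-1}e^{n/(Cm)}\big\}\le\mathcal E_\infty^*(m)\le\mathcal E_\infty(S)\,e^{C\tau n/q}.$$

*Proof.* In this proof, constants may also depend on $a$, $T$ or $\delta$. Write $z_y(t)=B^\top e^{A^\top t}y$, and let $\|\cdot\|_2$ be the $L^2$ norm on the time interval.

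*Lower bounds.* The inequality $BB^\top\preceq SS^\top$ gives $\mathcal E_T(B)\ge\mathcal E_T(S)$. The remaining bounds use the standard dimension count of [3], [5]. Put $j=\lceil n/m\rceil-1$, so that $jm<n$.

For 1, choose a unit vector $y$ orthogonal to the columns of $B,\dots,A^{j-1}B$. Taylor's formula gives $\|z_y(t)\|\le e^{aT}(aT)^j/j!$, and Stirling's formula gives the bound.

For 2, put $\tilde A=(I+A)(I-A)^{-1}$ and $\tilde B=\sqrt2(I-A)^{-1}B$. The Gramian satisfies $W=\tilde AW\tilde A^\top+\tilde B\tilde B^\top$ and $\|W\|\le1/\delta$. Also $\|\tilde A\|^2\le1-2\delta/(1+a)^2$. A unit vector orthogonal to $\tilde B,\dots,\tilde A^{j-1}\tilde B$ shows that $\lambda_{\min}(W)\le\|\tilde A\|^{2j}/\delta$.

*Upper bounds.* By Theorem 1 and Fubini's theorem, outside the stated parameter set some feasible $B$ satisfies (2) and (4). We may take $D,\Gamma\ge1$. By (10), for every $y$,
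$$\mathcal E_T(S)^{-1/2}\|y\|\le\Gamma\sum_{j=0}^D\|z_y^{(j)}\|_2. \tag{11}$$

For 1, choose a unit vector $y$ with $\|z_y\|_2=\mathcal E_T(B)^{-1/2}=:e^{-\xi}$. Since $\mathcal E_T(S)\ge e^{-2aT}/T$, only the case $\xi>0$ needs proof. Let $f$ be the Taylor polynomial of $z_y$ of degree
$$D'=D+\lceil\xi\rceil+\lceil e^2aT\rceil.$$
For $j\le D$, the remainder satisfies $\|z_y^{(j)}(t)-f^{(j)}(t)\|\le a^je^{aT}e^{-\xi}$ on $[0,T]$.

The $L^2$ Markov inequality [20] states that $\|f'\|_2\le C(D')^2\|f\|_2$ for polynomials of degree at most $D'$. Hence the sum in (11) is at most $(CD')^{2D}e^{-\xi}$. Using $\log D'\le\log(4D)+D'/(4D)$, we obtain
$$\xi\le\tfrac12\log\mathcal E_T(S)+\log\Gamma+2D\log(CD)+\xi/2.$$
Thus $\mathcal E_T(B)\le\mathcal E_T(S)^2\Gamma^4(CD)^{8D}$, which proves 1.

For 2, define $(\mathcal Hz)(t)=\int_0^\infty e^{-t'}z(t+t')\,dt'$. This operator is a contraction on $L^2(0,\infty)$, and $\frac d{dt}\mathcal H=\mathcal H-I$. For $y'=(I-A^\top)^{-D}y$, we have $z_{y'}=\mathcal H^Dz_y$ and $\|y'\|\ge(1+a)^{-D}\|y\|$. Applying (11) to $y'$ gives
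$$\mathcal E_\infty(B)\le\mathcal E_\infty(S)\,\Gamma^2(D+1)^2(2+2a)^{2D},$$
which proves 2. $\square$

If $m\ge2r$, then $q\ge m/2$. For fixed $\tau$, the two sides of statement 1 then give
$$\log\mathcal E_T^*(m)\ \asymp\ \log\mathcal E_T(S)+\frac nm\log\frac nm,$$
up to multiplicative and additive constants. In the setting of statement 2, the last term is $n/m$. This is the exponent predicted in [4], obtained here for freely designed input columns.

## V. Conclusion

For sparse, solvable and dimensionally consistent descriptor systems with independent forbidden rows, the corank $r$ governs the effort of control as well as its possibility. Fewer than $r$ inputs generically cannot emulate the allowed actuators. With a surplus $q\ge1296d$, a random input matrix emulates them with order $O(n/q)$ and gain $\exp(O(n/q))$, outside an exponentially small parameter set. These rates are optimal in the worst case, and the same matrix serves all admissible forbidden sets and link failures.

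The results do not cover a surplus smaller than $1296d$. The input columns are dense on the allowed equations, as MCP0 permits, and the operators $X,U$ depend on the parameter values. Whether sparse input columns can attain the same gain is left open.
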